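# Exact limiting distribution of the transfer matrix for a family of disordered wires with non-equivalent channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a long disordered wire with transfer matrix $T$, the eigenvalues of $\ln TT^\dagger$ are jointly Gaussian. We determine this Gaussian completely for a $(2N-1)$-parameter family of $N$-channel white-noise models of Mello–Tomsovic type, for every $N$, with and without time-reversal symmetry. In this family the inverse mean free paths for backward and forward scattering are built from $(w_a+w_b)/(v_a+v_b)$ and $(w_b-w_a)/(v_a-v_b)$. We construct the joint stationary distribution of all eigenvectors of $TT^\dagger$, and obtain the Lyapunov exponents and the full covariance matrix in closed form. Within the family, the variance of $\ln g$ grows strictly faster than single-parameter scaling predicts unless all channels are equivalent. The formulas also give the leading weak-disorder term for the Anderson model on a tube of odd circumference threaded by a flux, at non-resonant energies for which all channels are open.

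## I. INTRODUCTION

Coherent transport through a wire with $N$ open channels is encoded in its transfer matrix $T$. The eigenvalues of $TT^\dagger$ are $e^{\pm\Gamma_m}$ with $0\le\Gamma_1\le\dots\le\Gamma_N$. The conductance is $g=\sum_m2/(1+\cosh\Gamma_m)$, so that $\ln g=-\Gamma_1+O(1)$. For large length $L$ the $\Gamma_m$ become jointly Gaussian [1], with

$$\langle\Gamma_m\rangle\simeq2\alpha_mL,\qquad \operatorname{cov}(\Gamma_m,\Gamma_n)\simeq2\mathcal A_{mn}L .\tag{1}$$

Dorokhov [2] wrote the Lyapunov exponents $\alpha_m$ as averages over the stationary distribution of the eigenvectors of $TT^\dagger$. Endesfelder [3] did the same for $\mathcal A_{mn}$, whose expression also contains the inverse of a Fokker–Planck (FP) operator. He evaluated both for the Equivalent Channel Model (ECM) of Mello and Tomsovic [4]. There the eigenvectors are isotropic, the $\alpha_m$ are equidistant and $\mathcal A$ is a multiple of the identity, as for the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [5]. He asked for explicit results beyond this case.

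The obstacle is the stationary distribution. Rigorous weak-disorder expansions for strips still contain averages over it [6], and replacing it by the isotropic distribution leads back to an equidistant spectrum [7]. For the Schrödinger equation with an isotropic white-noise potential, the stationary Riccati matrix and the sum of the exponents have recently been found at any disorder strength [8]. Grabsch [9] then obtained the individual exponents in the unitary class, and named anisotropic channels as an open problem. We know of no published anisotropic model with arbitrary $N$ for which the joint distribution of the eigenvectors, or the matrix $\mathcal A$, has been determined.

We determine both for the wires whose mean free paths for backward and forward scattering satisfy

$$\frac1{l^b_{ab}}=(1+\delta_{ab}\delta_{\beta1})\,\frac{w_a+w_b}{v_a+v_b},\qquad \frac{v_a-v_b}{l^f_{ab}}=w_b-w_a .\tag{2}$$

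Here $\beta=1$ with time-reversal symmetry and $\beta=2$ without it. The numbers $v_a,w_a$ are positive, and $w_a$ is an arbitrary non-increasing function of $v_a$. If $v_a=v_b$, then $1/l^f_{ab}\ge0$ is unrestricted. Three examples show the range of the family.

- Equal $v_a$ give the ECM.
- The choice $w_a\propto1/v_a$ gives the Born rates $1/l_{ab}\propto1/(v_av_b)$ of a waveguide with channel velocities $v_a$.
- Constant $w_a$ and $v_a=e^{2ca}$ give a backscattering matrix of full rank, for which $(l^b_{aa}l^b_{bb})^{1/2}/l^b_{ab}$ decays like $1/\cosh c(a-b)$.

The ratios in (2) are the coefficients of Manakov's integrable top and its generalizations [10], although we use no result from that theory. As in Ref. [9], partial sums of exponents appear as logarithmic derivatives of normalization constants. Our construction of the eigenvectors from $N$ independent pieces resembles that of multi-type stationary states by Ferrari and Martin [11]. We invert the FP operator by averaging the logarithm of a pairing, a device used by Benoist and Quint [12]. The main step reduces every covariance to a derivative of one such average.

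Section II defines the model and derives the identity that makes it solvable. The stationary distribution is constructed in Sec. III and the limiting distribution in Sec. IV. Section V treats special cases and single-parameter scaling, and Sec. VI the Anderson model on a tube. Three appendices evaluate the integrals that arise.

## II. LANGEVIN EQUATION AND GAUSSIAN FRAMES

The amplitudes of the right and left moving waves form a vector in a space $\mathcal H$. For $\beta=2$ it is $\mathbb C^{2N}$, with scalars $\mathbb K=\mathbb C$. For $\beta=1$ it is $\{(a,a^*):a\in\mathbb C^N\}$, with $\mathbb K=\mathbb R$. Put

$$J=i\operatorname{diag}(1_N,-1_N),\qquad V=\operatorname{diag}(v,v),\qquad W=\operatorname{diag}(w,w).$$

Transfer matrices are the linear maps of $\mathcal H$ with $T^\dagger JT=J$. They form a group $G$, which is $Sp(2N,\mathbb R)$ or $U(N,N)$, with Lie algebra $\mathfrak g$. The wire is described by the Stratonovich equation

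$$\frac{dT}{dx}=\gamma(x)T,\qquad T(0)=1,\qquad\gamma=\begin{pmatrix}\gamma^{11}&\gamma^{12}\\ \gamma^{12\dagger}&\gamma^{22}\end{pmatrix}.\tag{3}$$

The blocks $\gamma^{11},\gamma^{22}$ are anti-Hermitian. For $\beta=1$ one also has $\gamma^{22}=\gamma^{11*}$ and $\gamma^{12}=\gamma^{12\,T}$. Apart from these constraints, the off-diagonal entries of $\gamma$ are independent circular complex white noises. Their intensities are $1/l^f_{ab}$ in $\gamma^{11},\gamma^{22}$ and $1/l^b_{ab}$ in $\gamma^{12}$. The diagonal of $\gamma$ may be any centered Gaussian white noise independent of the rest. We assume (2) throughout.

Write $\gamma=\sum_sX_s\dot B_s$ with independent real Brownian motions $B_s$, where each $X_s\in\mathfrak g$ describes either forward or backward scattering. For a function $F$ of vectors in $\mathcal H$, let $XF=\frac d{dt}F(e^{tX}\cdot)|_{t=0}$, the group acting on all arguments at once. The generator and the rate of quadratic covariation are

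$$\mathcal L=\tfrac12\sum_sX_s^2,\qquad\{F,F'\}=\sum_s(X_sF)(X_sF').$$

Assumption (2) enters through the identity

$$\sum_sX_s\operatorname{tr}\big(X_s[JV,\mu]\big)=\frac2\beta\,[JW,\mu],\qquad\mu\in\mathfrak g.\tag{4}$$

To check it, note that the commutator with $JV$ multiplies a forward entry by $\pm i(v_a-v_b)$ and a backward entry by $\pm i(v_a+v_b)$. For $\beta=2$ the sum over $s$ then multiplies these entries by $-1/l^f_{ab}$ and $1/l^b_{ab}$, which turns $v$ into $w$. For $\beta=1$ each entry receives a second, equal contribution from its time-reversed partner. The entries $\gamma^{12}_{aa}$ are their own partners and get the factor two from (2).

For a subspace $U\subset\mathcal H$, let $U^\perp$ be its complement with respect to the form $\xi^\dagger J\xi'$. We call $U$ *null* if $U\subset U^\perp$. A *$k$-frame*, $1\le k\le N$, is a matrix $\psi$ of $k$ linearly independent columns in $\mathcal H$ with $\psi^\dagger J\psi=0$. It spans a null plane $[\psi]$. By Witt's theorem, two linearly independent tuples with the same $J$-products are related by an element of $G$. In particular $G$ is transitive on $k$-frames.

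The measure $dm_k=\delta(\psi^\dagger J\psi)\,d\psi$ on $k$-frames is $G$-invariant. We introduce the *Gaussian frames*

$$d\mathbb P_k=Z_k^{-1}e^{-h}\,dm_k,\qquad h(\psi)=\tfrac\beta2\operatorname{tr}\psi^\dagger V\psi .\tag{5}$$

Under $\psi\to\psi R$, with $R\in GL_k(\mathbb K)$, the measure $m_k$ is multiplied by $\det(R^\dagger R)^{s_k}$. Here $s_k=N-(k-1)/2$ for $\beta=1$ and $s_k=2N-k$ for $\beta=2$. Since $s_k>\beta(k-1)/2$, the constant $Z_k$ is finite and $\psi^\dagger V\psi$ has a non-degenerate Wishart distribution. The remaining variables range over a compact connected manifold. The logarithm of the modulus of a non-zero real-analytic function on such a manifold lies in every $L^p$, $p<\infty$. This gives the integrability needed below.

We write $\langle\cdots\rangle$ for averages over Gaussian frames, and set

$$B=\psi^\dagger W\psi,\qquad b=\operatorname{tr}B,\qquad\sigma_k=\langle b\rangle,\qquad\kappa=\tfrac12\{h,h\}-\mathcal Lh .$$

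Invariance of $m_k$ gives $\langle XF\rangle=\langle F\,Xh\rangle$, and therefore

$$\langle\mathcal LF\rangle=\tfrac12\langle\{h,F\}\rangle=\langle F\kappa\rangle,\tag{6}$$

$$\big\langle F\big(\mathcal LF'-\tfrac12\{h,F'\}\big)\big\rangle=-\tfrac12\langle\{F,F'\}\rangle .\tag{7}$$

For several independent frames the same relations hold with $h$ replaced by the sum of their $h$'s. Only differentiability along the orbits of $G$ is required.

The bracket $\{h,F\}$ is the derivative of $F$ in the direction $\Xi_\psi=\sum_s(X_sh)(\psi)X_s\in\mathfrak g$. This direction has a very special form.

**Lemma 1.** *For $\xi\in[\psi]^\perp$ one has $\Xi_\psi\xi=\psi\psi^\dagger W\xi$. Hence $e^{t\Xi_\psi}\psi=\psi e^{tB}$, and $e^{t\Xi_\psi}$ acts as the identity on $[\psi]^\perp/[\psi]$.*

*Proof.* Let $\mu=\psi\psi^\dagger J\in\mathfrak g$. From $X^\dagger=JXJ$ we get $Xh=\frac\beta2\operatorname{tr}(X[JV,\mu])$. By (4), $\Xi_\psi=[JW,\mu]$. Since $\mu\xi=0$, it follows that $\Xi_\psi\xi=-\mu JW\xi=\psi\psi^\dagger W\xi$. ∎

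We say that $F$ has *degree* $p$ in $\psi$ if $F(\psi R)=F(\psi)+p\ln\det R^\dagger R$. Degree zero means that $F$ depends only on $[\psi]$.

**Lemma 2.** *Let $F\in L^2(\mathbb P_k)$ have degree $p$, and let $f$ be smooth of degree one. Then*

$$\langle F\kappa\rangle=p\,\sigma_k,\qquad\langle fF\kappa\rangle=\langle(F+pf)\,b\rangle .$$

*Proof.* For smooth $F$, Lemma 1 gives $\{h,F\}=2pb$, and both claims follow from (6). In general, approximate $F-p\ln\det\psi^\dagger\psi$ in $L^2$ by smooth functions of $[\psi]$. ∎

## III. THE STATIONARY DISTRIBUTION OF THE EIGENVECTORS

A *flag* is a chain $U_1\subset\dots\subset U_N$ of null planes with $\dim U_k=k$. Equation (3) induces a diffusion on flags, and on partial flags.

All $1/l^b_{ab}$ are positive, so the $X_s$ generate a Lie algebra containing $\mathfrak{sp}(2N,\mathbb R)$ or $\mathfrak{su}(N,N)$. We use two standard consequences.

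1. Each of these diffusions has a unique stationary distribution, with a smooth positive density, and is ergodic from every starting point. The equation $\mathcal L\chi=F$ has a smooth solution, unique up to a constant, for every smooth $F$ of stationary mean zero [13].
2. The exponents satisfy $0<\alpha_1<\dots<\alpha_N$ [1,14].

By the second fact, the flag spanned by the eigenvectors of $TT^\dagger$ for $e^{\Gamma_N},e^{\Gamma_{N-1}},\dots$ approaches the image under $T$ of a generic flag. The stationary flag is thus the stationary distribution of the eigenvectors considered in Refs. [2,3].

For null planes $U,U'$ define

$$U\star U'=U+(U'\cap U^\perp).$$

This is again null. If $\dim U\le\dim U'$ and the $J$-pairing of $U$ with $U'$ has full rank, then $\dim(U\star U')=\dim U'$. For fixed $U'$ the rank is full for almost every $U$.

**Theorem 1.** *Assume (2). Let $\psi_1,\dots,\psi_N$ be independent, with distributions $\mathbb P_1,\dots,\mathbb P_N$. Then the planes*

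$$U_k=[\psi_1]\star\big([\psi_2]\star(\cdots\star[\psi_k])\big),\qquad k=1,\dots,N,\tag{8}$$

*form a flag with the stationary distribution. The plane $U_k$ is distributed as $[\psi_k]$. For $k<j$, the pair $(U_k,U_j)$ is distributed as $([\psi_k],[\psi_k]\star[\psi_j])$.*

*Proof.* The $U_k$ are nested, have the right dimensions almost surely, and depend $G$-equivariantly on the frames. Let $F$ be a smooth function of the flag. By (6),

$$\langle\mathcal LF\rangle=\sum_k\langle F\kappa_k\rangle+\sum_k\Big\langle F\;\Xi_{\psi_k}\sum_{j>k}h_j\Big\rangle .$$

The first sum vanishes by Lemma 2, because $F$ has degree zero in each frame.

For the second sum fix $\psi_1,\dots,\psi_k$, and apply $e^{t\Xi_{\psi_k}}$ to $\psi_{k+1},\dots,\psi_N$. By Lemma 1,

$$[\psi_k]\star e^{t\Xi_{\psi_k}}U'=[\psi_k]\star U'$$

for every $U'$, so $F$ does not change. Integration by parts in the later frames shows that the $k$th term is zero. Hence $\langle\mathcal LF\rangle=0$, which is stationarity.

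The same argument applies to any subset of the dimensions $1,\dots,N$. Uniqueness then gives the two statements on marginals. ∎

## IV. MEANS AND COVARIANCES OF THE LIMITING DISTRIBUTION

Let $e_i$ be the elementary symmetric polynomials of $v_1,\dots,v_N$, with $e_0=1$ and $e_i=0$ for $i<0$ or $i>N$. Define

$$\Delta_m=\det(e_{2j-i})_{i,j=1}^m,\qquad r_m=\frac{\Delta_m}{\Delta_{m-1}},\qquad \Delta_0=r_0=1,\qquad D=\sum_aw_a\frac\partial{\partial v_a}.$$

The $\Delta_m$ are the Hurwitz determinants of $P(z)=\prod_a(z+v_a)$, and are positive. Let $K$ be the $N\times N$ matrix whose only non-zero entries are

$$K_{11}=-r_1,\qquad K_{m+1,m}=-K_{m,m+1}=\sqrt{r_{m+1}/r_{m-1}} .\tag{9}$$

For $N>m\ge n\ge0$, take independent Gaussian frames $\psi,\psi'$ of sizes $k=N-m$ and $j=N-n$. Put

$$Y=\psi^\dagger J\psi',\qquad\Phi_{mn}=\Phi_{nm}=\tfrac12\langle\ln\det YY^\dagger\rangle,\tag{10}$$

and $\Phi_{Nn}=\Phi_{nN}=0$. These are smooth functions of $v$ alone.

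**Theorem 2.** *Assume (2). As $L\to\infty$, the vector $(\Gamma_m-2\alpha_mL)/\sqrt L$ converges in distribution, together with its first two moments, to a centered Gaussian with covariance $2\mathcal A$. The parameters are*

$$\alpha_m=D\ln r_m\quad(\beta=1),\qquad\alpha_m=\tfrac12D\ln(r_{m-1}r_m)\quad(\beta=2),\tag{11}$$

$$\mathcal A_{mn}=-\frac2\beta\,D\big(\Phi_{m-1,n-1}-\Phi_{m-1,n}-\Phi_{m,n-1}+\Phi_{mn}\big).\tag{12}$$

*For $\beta=2$, Eq. (12) equals*

$$\mathcal A_{mn}=-\int_0^\infty D\Big[\big(e^{yK}\big)_{mn}^{\,2}\Big]\frac{dy}y .\tag{13}$$

*For $\beta=1$, distinct $v_a$ and $N>m\ge n$, one has, up to a constant independent of $v$,*

$$\Phi_{mn}=\frac\partial{\partial q}\ln\left|\operatorname{Pf}\begin{pmatrix}M&C\\-C^T&0\end{pmatrix}\right|_{q=0},\qquad M_{ab}=\frac{v_a-v_b}{(v_a+v_b)^{1+2q}}+q\ln\frac{v_a}{v_b}.\tag{14}$$

*The matrix $C$ has the columns $(v_a^r)_a$ for $r=1,2,\dots,m-n$ and for $r=m-n+2,m-n+4,\dots,m+n$. If $N-m$ is odd, it has the additional column $(v_a^{-q})_a$. Coinciding $v_a$ are covered by continuity.*

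In particular $\alpha_1=\sum_aw_a/(\beta\sum_av_a)$. We prove (11) and (12) here. Equations (13) and (14) are derived in Appendix C.

### A. First moments

For $k\le j$ and a $j$-frame $\psi'$, let

$$f_{kj}(\psi')=\langle\ln\det YY^\dagger\rangle_\psi,\qquad f_k=f_{kk},$$

where only the $k$-frame $\psi$ is averaged. The matrix $Y$ is unchanged when $T\in G$ acts on both frames. Therefore

$$f_{kj}(T\psi')=Z_k^{-1}\int\ln\det YY^\dagger\;e^{-h(T\psi)}\,dm_k(\psi).$$

This shows that $f_{kj}$ is smooth. Differentiating twice and using Lemma 2, we obtain

$$\mathcal Lf_{kj}=\langle\kappa\ln\det YY^\dagger\rangle_\psi=\sigma_k .\tag{15}$$

The function $f_k$ has degree one, so $f_k(\psi)-\ln\det\psi^\dagger\psi$ and all $X_sf_k$ are bounded.

Let $S_k=\Gamma_N+\dots+\Gamma_{N-k+1}$. Choose an orthonormal $N$-frame at random, independently of $T$ and invariantly under the unitary elements of $G$. Let $\psi^0$ consist of its first $k$ columns, and let $\psi_T$ be an orthonormal $k$-frame of leading eigenvectors of $T^\dagger T$. Then

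$$0\le S_k-\ln\det(\psi^{0\dagger}T^\dagger T\psi^0)\le-\ln|\det\psi^{0\dagger}\psi_T|^2 .$$

The right side has all moments, and its distribution does not depend on $T$. By (15) and Itô's formula,

$$S_k=\sigma_kL+\mathcal M_k(L)+O(1)\quad\text{in }L^2,\tag{16}$$

where the $\mathcal M_k$ are martingales with covariation rates $\{f_k,f_j\}$.

Since $Dh=\beta b/2$, we have $\sigma_k=-(2/\beta)D\ln Z_k$. With $Z_0=1$ it follows that

$$\alpha_m=\beta^{-1}D\ln(Z_{N-m}/Z_{N-m+1}).$$

The constants $Z_k$ are computed in Appendix B, and Eq. (B2) gives (11).

### B. Second moments

The rates $\{f_k,f_j\}$ are smooth functions of the flag. By ergodicity and the martingale central limit theorem, the $\mathcal M_k/\sqrt L$ become jointly Gaussian. Their covariance $C_{kj}$ is the stationary average of $\{f_k,f_j\}$.

Let $k\le j$, and let $\psi,\psi'$ be independent Gaussian frames of these sizes. Primed quantities refer to $\psi'$. We claim that

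$$C_{kj}=\operatorname{cov}\big(\ln\det YY^\dagger,\;b+b'\big).\tag{17}$$

The right side is $-(2/\beta)D\langle\ln\det YY^\dagger\rangle$. Since $\Gamma_m=S_{N-m+1}-S_{N-m}$, the claim implies (12). Its proof has three steps.

*Step 1: an exchange symmetry.* Put $Q=(YY^\dagger)^{-1/2}Y$, so that $QQ^\dagger=1$, and define

$$(\tilde\psi,\tilde\psi')=(\psi,\psi')\begin{pmatrix}0&Q\\-Q^\dagger&1-Q^\dagger Q\end{pmatrix}.\tag{18}$$

The matrix is unitary and its fourth power is one. Direct multiplication shows that $\tilde\psi,\tilde\psi'$ are frames with the same pairing $Y$. Moreover $[\tilde\psi']=[\psi]\star[\psi']$ and $\psi=\tilde\psi'Q^\dagger$.

The map (18) preserves $\mathbb P_k\otimes\mathbb P_j$. Indeed, when $Y$ has full rank the columns of $(\psi,\psi')$ are linearly independent. By Witt's theorem each level set of $Y$ is therefore a single orbit of $G$. On this orbit $m_k\otimes m_j$ induces the invariant measure, which is unique up to a factor. The map commutes with $G$, so it multiplies this measure by a positive constant whose fourth power is one. By unitarity it also preserves $h+h'$.

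*Step 2: reduction to a covariance with $b$.* Let

$$H(\psi,\psi')=f_j(\tilde\psi')+\ln\det YY^\dagger .$$

As $Y$ and $Q$ are $G$-invariant, $\mathcal LH=\sigma_j$. Theorem 1 gives $C_{kj}=\langle\{f_k,H\}\rangle$, where $f_k=f_k(\psi)$.

The function $H$ has degree two in $\psi$ and degree one in $\psi'$. To see this, note that a unitary change of the columns of $\psi'$ leaves $H$ unchanged. We may thus take $\psi'=(\psi'_1,\psi'_2)$ with $Y=(Y_1,0)$ and $Y_1$ square. Then

$$H=f_j(\psi,\psi'_2)+\ln|\det Y_1|^2 .$$

Every change of basis in $\psi'$ is the product of a block triangular one, which preserves this form, and a unitary one. Both degrees can now be read off.

By Lemma 1, applying $e^{t\Xi_\psi}$ to both frames adds $2tb$ to $H$. Applying it to $\psi$ alone adds $4tb$. Hence

$$H(\psi,e^{t\Xi_\psi}\psi')=H(\psi,\psi')-2tb,$$

and integration by parts in $\psi'$ gives $\langle H\{h,h'\}\rangle_{\psi'}=-2b$.

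Now apply (6) to the product $f_kH$, and use Lemma 2 in each frame:

$$\begin{aligned}\sigma_k\langle H\rangle+\sigma_j\langle f_k\rangle+C_{kj}&=\big\langle f_kH\,(\kappa+\kappa'+\{h,h'\})\big\rangle\\&=\langle(H+2f_k)b\rangle+\sigma_j\langle f_k\rangle-2\langle f_kb\rangle .\end{aligned}$$

Thus

$$C_{kj}=\operatorname{cov}(H,b)=\operatorname{cov}(\ln\det YY^\dagger,b)+\operatorname{cov}\big(f_j(\tilde\psi'),b\big).\tag{19}$$

*Step 3: the last term.* Let $\hat b=\operatorname{tr}QB'Q^\dagger$. By Step 1 the pair $(\tilde\psi',b)$ is distributed as $(\psi',\hat b)$. So $\langle\hat b\rangle=\sigma_k$, and the last term of (19) is $\operatorname{cov}(f_j(\psi'),\hat b)$.

Lemma 1 gives $\{h',f_j\}=2b'$ and

$$\{h',f_{kj}\}=\frac d{dt}\big\langle\ln\det Ye^{2tB'}Y^\dagger\big\rangle_\psi\Big|_{t=0}=2\langle\hat b\rangle_\psi .$$

The right side of (7) is symmetric in $F$ and $F'$. For $F=f_{kj}$ and $F'=f_j$, this symmetry and (15) yield

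$$\langle f_j\,(\sigma_k-\hat b)\rangle=\langle f_{kj}\,(\sigma_j-b')\rangle .$$

Therefore $\operatorname{cov}(f_j,\hat b)=\operatorname{cov}(\ln\det YY^\dagger,b')$. Together with (19) this proves (17). ∎

## V. SPECIAL CASES AND SINGLE-PARAMETER SCALING

For the ECM, $D$ is $w/v$ times the Euler operator. The function $r_m$ is homogeneous of degree $m$, and $Y$ scales like $1/v$. Theorem 2 therefore gives

$$\alpha_m=\Big(m-1+\frac1\beta\Big)\frac wv,\qquad\mathcal A_{mn}=\frac{2w}{\beta v}\,\delta_{mn},$$

which are the DMPK values.

For $N=2$ and $\beta=1$, put $t=\frac12\ln(v_1/v_2)$. Equation (14) leads to

$$\mathcal A_{11}=2\alpha_1-2D\,(t\coth2t-\ln\cosh t),\qquad\mathcal A_{12}=-2D\,\frac t{\sinh2t}.$$

The sign of $Dt$ is opposite to that of $t$. Hence $\Gamma_1$ and $\Gamma_2$ are negatively correlated whenever $v_1\ne v_2$.

Single-parameter scaling is the relation $\operatorname{var}\ln g\simeq-2\langle\ln g\rangle$, that is, $\mathcal A_{11}=2\alpha_1$.

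**Theorem 3.** *Assume (2). Then $\mathcal A_{11}\ge2\alpha_1$, with equality if and only if all $v_a$ are equal.*

*Proof.* Equal $v_a$ were treated above, so let $N\ge2$. Describe the pair $U_{N-1}\subset U_N$ by an $(N-1)$-frame $\psi$ and a null vector $\xi\in[\psi]^\perp/[\psi]$. This quotient is a one-channel space and carries its own measure $m_1$, which is multiplied by $|R|^2$ under $\xi\to\xi R$.

Call a smooth function of $[\psi]$ and $\xi$ *admissible* if it has degree one in $\xi$. One example is $f=f_N(\psi,\xi)-f_{N-1}(\psi)$. It satisfies $\mathcal Lf=2\alpha_1$ and $\langle\{f,f\}\rangle=2\mathcal A_{11}$. By stationarity, $\langle\mathcal LF\rangle=2\alpha_1$ for every admissible $F$.

The stationary density is smooth and positive. So there is an admissible $\ell$ such that $\exp(-e^\ell)\,dm_1(\xi)$ projects to the conditional distribution of $U_N$ given $U_{N-1}$. We apply (6) with $h+e^\ell$ in place of $h$. By Lemma 1, $\{h,F\}=0$ for admissible $F$. Given the two planes, $e^\ell$ is exponentially distributed with mean one. Consequently

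$$\langle\{\ell,F\}\rangle=2\langle\mathcal LF\rangle=4\alpha_1 .$$

For $F=\ell$ this is a Fisher information formula of the kind used in Ref. [15]. Taking $F=\ell$ and $F=f$, we find

$$2\mathcal A_{11}=4\alpha_1+\langle\{f-\ell,f-\ell\}\rangle .$$

This proves the inequality. Equality forces $f-\ell$ to be constant.

To analyze this case we need Dorokhov's expression for the drift. Let $\Pi$ be the orthogonal projector on a null plane $[\psi]$, and put $\Pi'=J\Pi J^{-1}$ and $\Pi_0=1-\Pi-\Pi'$. Then

$$\mathcal L\ln\det\psi^\dagger\psi=2\sum_s\operatorname{tr}\Pi X_s(1-\Pi)X_s=\tfrac12\sum_s\big[\operatorname{tr}X_s^2-\operatorname{tr}(\Pi_0X_s)^2\big],\tag{20}$$

where the sums run over backward scattering. The second form follows by expanding $\operatorname{tr}X_s^2$ in blocks. One uses that these $X_s$ anticommute with $J$ and that the family $JX_s$ has the same covariance as the family $X_s$.

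For $k=N$ the drift (20) is constant, so $f_N$ equals $\ln\det\psi^\dagger\psi$ up to a constant. If $f-\ell$ is constant, we therefore have

$$\ell=\ln|\xi|^2-\big(f_{N-1}(\psi)-\ln\det\psi^\dagger\psi\big)+\text{const},$$

where $|\xi|$ is the quotient norm. The conditional distribution has mass one for every $\psi$, so the bracket is constant. By (15), the drift (20) is then constant for $k=N-1$ as well.

Choosing $\Pi_0$ to be the projector on channel $a$ shows that $l^b_{aa}$, and hence $w_a/v_a$, is independent of $a$. Since $w$ is a non-increasing function of $v$, all $v_a$ are equal. ∎

## VI. THE ANDERSON MODEL ON A TUBE

Let the cross-section be a discrete torus with an odd number $N$ of sites. Consider

$$\varphi(x+1)+\varphi(x-1)+(H_\perp+\lambda\eta_x)\varphi(x)=E\varphi(x),\qquad x\in\mathbb Z .$$

Here $H_\perp$ is Hermitian and translation invariant, with eigenvalues $\varepsilon_a$. The on-site potentials in the diagonal matrices $\eta_x$ are independent, identically distributed and bounded, with mean zero and variance one. We make two assumptions.

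1. All channels are open: $E=\varepsilon_a+2\cos k_a$ with $0<k_a<\pi$.
2. The energy is non-resonant: $\sum_an_ak_a\notin2\pi\mathbb Z$ for all integers with $0<\sum_a|n_a|\le4$.

For $N>1$ the second assumption requires broken time-reversal symmetry. An example is a ring with generic flux, $\varepsilon_a=2\cos(2\pi a/N+\theta)$. Because $N$ is odd, the first assumption holds on an interval of energies. The second holds almost everywhere in that interval, since the functions $k_a(E)$ have distinct branch points.

**Theorem 4.** *Under these assumptions, let $\alpha_m$ and $\mathcal A_{mn}$ be given by (11) and (13) with $\beta=2$, $v_a=2\sin k_a$ and $w_a=1/(Nv_a)$. As $\lambda\to0$ at fixed $N$ and $E$,*

$$\limsup_{L\to\infty}\Big|\frac{\langle\Gamma_m\rangle}{2L}-\lambda^2\alpha_m\Big|=O(\lambda^3),\qquad\limsup_{L\to\infty}\Big|\frac{\operatorname{cov}(\Gamma_m,\Gamma_n)}{2L}-\lambda^2\mathcal A_{mn}\Big|=O(\lambda^3).$$

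Non-resonance makes the $v_a$ distinct. By Theorem 3, single-parameter scaling therefore fails at order $\lambda^2$ on these tubes for every odd $N\ge3$. For a single chain it holds at this order [16].

*Proof.* We use the averaging method of Refs. [6,17]. Pass to amplitudes by writing

$$\varphi(x)=v^{-1/2}(a+a'),\qquad\varphi(x-1)=v^{-1/2}(e^{-ik}a+e^{ik}a')$$

in each channel. This changes the $\Gamma_m$ by $O(1)$. One slice has the transfer matrix $T_0e^{\lambda X}$, where

$$T_0=\operatorname{diag}(e^{ik},e^{-ik}),\qquad X=i\begin{pmatrix}\hat\eta&\hat\eta\\-\hat\eta&-\hat\eta\end{pmatrix},\qquad\hat\eta=v^{-1/2}\eta\,v^{-1/2}.$$

In the plane-wave basis $\langle|\hat\eta_{ab}|^2\rangle=1/(Nv_av_b)$. Since $N$ is odd, $\langle\hat\eta_{ab}^2\rangle=0$ for $a\ne b$.

Conjugation with $T_0$ multiplies a product of two entries of $X$ by a phase $\zeta$. By non-resonance, $\zeta=1$ in only three cases: both entries are diagonal, they are in transposed positions, or they differ by reversing both directions of motion. In the last case the average is proportional to $\langle\hat\eta_{ab}^2\rangle$, so it vanishes unless one of the first two cases applies. Thus the terms with $\zeta=1$ form exactly the covariance of a noise (3) satisfying (2), with the stated $v$ and $w$.

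Let $F$ be either $f_k$ or a smooth function of the flag that is invariant under diagonal unitary matrices. Note that $f_k$ has this invariance too. The disorder average of $\frac12X^2F$ is $\mathcal LF+\sum_{\zeta\ne1}F_\zeta$, where the $F_\zeta$ are functions of the flag with $F_\zeta\circ T_0=\zeta F_\zeta$. Put $\tilde F=F+\lambda^2\sum_{\zeta\neq1} F_\zeta/(1-\zeta)$. By Taylor's formula, the mean increment of $\tilde F$ over one slice is

$$\lambda^2\mathcal LF+\lambda^3\rho,\tag{21}$$

where $\rho$ is a function of the flag that is bounded in $C^1$ uniformly in $\lambda$.

For $F=f_k$ we obtain, as in (16),

$$S_k=\lambda^2\sigma_kL+\mathcal M_k+\lambda^3\sum_{x<L}\rho_k+O(1).\tag{22}$$

Here $\mathcal M_k$ is a martingale with increments $O(\lambda)$, and $\rho_k$ depends only on the $k$-plane. This proves the first claim.

The conditional covariance of the increments is $\lambda^2\{f_k,f_j\}+O(\lambda^3)$, plus $\lambda^2$ times terms with $\zeta\ne1$. In one step each of those terms is multiplied by $\zeta$ up to $O(\lambda)$, so its average along the wire is $O(\lambda)$. Now solve $\mathcal L\chi=\{f_k,f_j\}-C_{kj}$. The solution is invariant under diagonal unitary matrices, because they commute with $\mathcal L$. Applying (21) to $\chi$ gives

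$$L^{-1}\langle\mathcal M_k\mathcal M_j\rangle=\lambda^2C_{kj}+O(\lambda^3)+O(1/L).$$

It remains to bound the variance of the sum in (22). Follow two orthonormal $k$-frames $\psi,\psi'$ through the same $x$ slices. The squared sine of the angle between their exterior products is at most

$$\frac{e^{S_{k-1}+S_{k+1}}}{\det(\psi^\dagger T^\dagger T\psi)\,\det(\psi'^\dagger T^\dagger T\psi')},$$

where $S_0=0$ and $S_{N+1}=S_{N-1}$.

By (21) and Azuma's inequality, the logarithm of each determinant lies within $\epsilon\lambda^2x+O(1)$ of $\lambda^2\sigma_kx$, except with probability $O(e^{-c\lambda^2x})$. The same holds for each $S_k$. Indeed, up to $O(1)$ it is the maximum of finitely many such logarithms, taken over frames whose exterior products span those of all $k$-frames.

The exponents are distinct and positive, so $\sigma_{k-1}+\sigma_{k+1}<2\sigma_k$. The mean distance between the two planes is therefore $O(e^{-c'\lambda^2x})$, and so are the correlations of $\rho_k$. Hence the term $\lambda^3\sum\rho_k$ has variance $O(\lambda^4L)$. The Cauchy–Schwarz inequality gives the second claim. ∎

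## VII. CONCLUSION

For the wires (2), Theorems 1 and 2 give all the quantities that enter the FP description of Ref. [3]: the stationary distribution of the eigenvectors, the Lyapunov exponents and the covariance matrix. Already for two channels the $\Gamma_m$ are correlated, and single-parameter scaling singles out the ECM within the family.

The family does not contain translation-invariant nearest-neighbor hopping between identical chains, and Theorem 4 is not uniform in the width. The results therefore say nothing about the limit of infinite width at fixed disorder in a lattice model. Closed channels and time-reversal invariant Anderson strips are also not covered.

## APPENDIX A: ORTHOGONAL POLYNOMIALS

Let $\omega(x)=|P(ix)|^{-2}=\prod_a(v_a^2+x^2)^{-1}$. Let $P_0$ be the part of $P$ with the parity of $z^N$, and $P_1=P-P_0$. By the Routh–Hurwitz theory [18], the recursion

$$P_{m+1}=P_{m-1}-(r_{m-1}/r_m)\,zP_m$$

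produces polynomials of degree $N-m$ with leading coefficient $r_m>0$. It ends with $P_{N+1}=0$, and $r_N=P(0)$.

For the vector $\pi$ with components $\pi_m=(2r_{m-1}/r_m)^{1/2}P_m$, the recursion reads

$$(z-K)\pi=\sqrt{2r_1}\,P\,\mathbf e_1 ,$$

where $\mathbf e_1$ is the first unit vector. Since $\pi_N$ is constant, $\det(z-K)=P(z)$. Using $K+K^T=-2r_1\mathbf e_1\mathbf e_1^T$, we get

$$\pi(ix)\pi(ix)^\dagger\,\omega(x)=(ix-K)^{-1}+(-ix-K^T)^{-1}.$$

The Fourier transform of this identity is

$$\int e^{ixy}\,\pi(ix)\pi(ix)^\dagger\,\omega(x)\,\frac{dx}{2\pi}=e^{yK},\qquad y\ge0 .\tag{A1}$$

Setting $y=0$ shows that $p_{N-m}(x)=i^{m-N}\pi_m(ix)$ are the orthonormal polynomials for $\omega\,dx/2\pi$. The monic orthogonal polynomial of degree $N-m$ thus has squared norm

$$\nu_{N-m}=\frac1{2r_{m-1}r_m}.\tag{A2}$$

## APPENDIX B: THE NORMALIZATION OF THE GAUSSIAN FRAMES

Let $\delta_\epsilon$ be a centered Gaussian density of variance $\epsilon$ on the anti-Hermitian $k\times k$ matrices over $\mathbb K$. Write it as a Fourier integral and integrate over $\psi\in\mathcal H^k$. For every positive definite $\Lambda$ this gives

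$$\lim_{\epsilon\to0}\int e^{-\frac\beta2\operatorname{tr}\Lambda\psi^\dagger V\psi}\,\delta_\epsilon(\psi^\dagger J\psi)\,d\psi=c\int_{A^\dagger=-A}\prod_a|\det(v_a\Lambda+A)|^{-\beta}\,dA,\tag{B1}$$

with $c$ independent of $v$ and $\Lambda$. The integral converges for $k\le N$, as its eigenvalue form below shows.

The substitution $A\to\Lambda^{1/2}A\Lambda^{1/2}$ shows that the right side is proportional to $\det\Lambda^{-s_k}$. This is the Laplace transform of a non-degenerate Wishart distribution. Hence no mass of the measures $e^{-h}\delta_\epsilon\,d\psi$ escapes to infinity or to linearly dependent tuples. On independent tuples the constraint is a submersion. The measures therefore converge weakly to $e^{-h}dm_k$, and $Z_k$ is the value of (B1) at $\Lambda=1$.

Now pass to the eigenvalues of $A$, and write $\mathcal V$ for the Vandermonde determinant. For $\beta=2$,

$$Z_k\propto\int\mathcal V(x)^2\prod_{i\le k}\omega(x_i)\,dx_i\propto\nu_0\nu_1\cdots\nu_{k-1}.$$

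For $\beta=1$, let $\tau\in\{0,1\}$ be the parity of $k$. Then

$$Z_k\propto P(0)^{-\tau}\int\mathcal V(x^2)^2\prod_{i\le k/2}x_i^{2\tau}\omega(x_i)\,dx_i\propto r_N^{-\tau}\,\nu_{k-2}\nu_{k-4}\cdots .$$

With (A2) we conclude that

$$Z_{N-m}\propto\prod_{i>m}\frac1{r_i}\quad(\beta=1),\qquad Z_{N-m}\propto\prod_{i>m}\frac1{r_{i-1}r_i}\quad(\beta=2).\tag{B2}$$

## APPENDIX C: THE SINGULAR VALUES OF THE PAIRING

Let $y_1,\dots,y_k$ be the singular values of $Y$, so that $\Phi_{mn}=\langle\sum_l\ln y_l\rangle$. Put $d=k+j\le2N$ and $\phi(y)=\int e^{ixy}\omega(x)\,dx$. The function $\phi$ is even, of class $C^{2N-2}$, and smooth away from zero. Its derivatives up to order $2N-1$ are bounded and decay exponentially.

Let $\Psi\in\mathcal H^d$ have the unconstrained Gaussian weight $e^{-h}$. The anti-Hermitian matrix $\Omega=\Psi^\dagger J\Psi$ has a conjugation-invariant density $\varrho$. Its components along a Cartan subalgebra are the diagonal entries for $\beta=2$, and $\Omega_{12},\Omega_{34},\dots$ for $\beta=1$. They are independent, each with density proportional to $\phi$.

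We use the derivative principle, a consequence of Harish-Chandra's formula [19]. Let $\varpi$ be the product of the positive roots. On the Cartan subalgebra, $\varpi$ times an invariant density is proportional to $\varpi(\partial)$ applied to the density of the Cartan components. In our case

$$\varrho(t)\propto\varpi(t)^{-1}\,\varpi(\partial)\prod_i\phi(t_i).\tag{C1}$$

For $\beta=2$, $\varpi=\mathcal V(t)$. For $\beta=1$, $\varpi=\mathcal V(t^2)$, multiplied by $\prod_it_i$ if $d$ is odd.

The matrix $\Omega_Y=\left(\begin{smallmatrix}0&Y\\-Y^\dagger&0\end{smallmatrix}\right)$ has eigenvalues $\pm iy_l$ and $j-k$ zeros. When the $y_l$ are distinct and positive, (C1) is continuous near $\Omega_Y$. This is because the confluence at zero involves derivatives of $\phi$ of order at most $2j-2$. By the weak convergence proved in Appendix B, the density of $Y$ is proportional to $\varrho(\Omega_Y)$.

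The Jacobian of the singular value decomposition is $|\mathcal V(y^2)|^\beta\prod_ly_l^{\beta(j-k+1)-1}$. It cancels what remains of the denominator of (C1). So on $y_1>\dots>y_k$ the density of the singular values is proportional to the confluent numerator.

**Orthogonal class.** The numerator is a determinant with rows indexed by the functions $\phi^{(d-2)},\phi^{(d-4)},\dots$. Its columns are their values at the $y_l$, and their derivatives at zero of orders $j-k-2,j-k-4,\dots$. It is therefore proportional to $\det[g_i(y_l)]$, where $g_1,\dots,g_k$ span the combinations of these functions for which those derivatives vanish.

For distinct $v_a$ and $y>0$, each $g_i$ has the form $\sum_ac_ae^{-v_ay}$. It also has the parity of $d$ and is of class $C^{m+n}$, so its derivatives at zero of the opposite parity vanish up to that order. Altogether $\sum_ac_av_a^r=0$ for all $r$ in

$$I=\{0,1,\dots,m-n-1\}\cup\{m-n+1,m-n+3,\dots,m+n-1\}.$$

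These are $m=N-k$ conditions. They are independent, because generalized Vandermonde matrices with distinct positive nodes have full rank. Hence they characterize the span of the $g_i$, and the density is proportional to the $N\times N$ determinant

$$\det\big[\,e^{-v_ay_l}\;\big|\;v_a^r\ (r\in I)\,\big].$$

Multiply row $a$ by $v_a$, insert the factor $\prod_ly_l^q/\Gamma(1+q)$, and integrate. De Bruijn's formula [20] gives a bordered Pfaffian whose border is the matrix $C$ of Theorem 2. Its main block has the entries

$$\frac{v_av_b}{\Gamma(1+q)^2}\iint\operatorname{sgn}(y'-y)\,e^{-v_ay-v_by'}(yy')^q\,dy\,dy'=\frac{2I_z(1+q,1+q)-1}{(v_av_b)^q}.$$

Here $z=v_a/(v_a+v_b)$ and $I_z$ is the regularized incomplete beta function. At $q=0$ one has $I_z=z$ and $\partial_qI_z=z\ln z-(1-z)\ln(1-z)$. The entries thus agree with $M_{ab}$ to first order in $q$, which proves (14).

**Unitary class.** The density is proportional to

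$$\det\big[\phi^{(i)}(y_l)\,\big|\,\phi^{(i)}(-y_l)\,\big|\,\phi^{(i+r)}(0)\big],\qquad0\le i<d,\quad0\le r<j-k .$$

Replace $\omega$ temporarily by $\omega e^{-\epsilon x^2}$. In terms of variables $x_1,\dots,x_k$ and $x'_1,\dots,x'_j$, the determinant is proportional to

$$\int\mathcal V(x,x')\prod_{l\le k}e^{i(x_l-x'_l)y_l}\prod_r(x'_{k+1+r})^r\;\prod\omega\;dx\,dx' .$$

Integrate $y_1$ over $(y,\infty)$ and the other $y_l$ over $(0,\infty)$. This produces $e^{i(x_1-x_1')y}\prod_l(x_l-x'_l)^{-1}$, whose poles are cancelled by $\mathcal V$. Next antisymmetrize in $x'_2,\dots,x'_j$. The Cauchy–Vandermonde determinant turns the integrand into

$$e^{i(x_1-x_1')y}\,\mathcal V(x_2,\dots,x_k)^2\,\mathcal V(x'_2,\dots,x'_j)^2\prod_t(x_1-t)(x'_1-t)\prod\omega,$$

where $t$ runs over all variables except $x_1,x_1'$. The two groups of variables have now separated. Their integrals are proportional to the Christoffel–Darboux kernels $\sum_{i<k}p_i(x_1)p_i(x'_1)$ and $\sum_{i<j}p_i(x_1)p_i(x'_1)$.

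The limit $\epsilon\to0$ can be taken by dominated convergence, since only polynomials of degree below $N$ and derivatives of $\phi$ of order below $2N$ occur. With (A1) we obtain

$$\big\langle\#\{l:y_l>y\}\big\rangle=\sum_{m'>m}\ \sum_{n'>n}\big(e^{yK}\big)_{m'n'}^{\,2}.$$

The constant of proportionality is one, because both sides equal $k$ at $y=0$. Finally,

$$\Phi_{mn}=\int_0^\infty\Big(\big\langle\#\{l:y_l>y\}\big\rangle-k\,\mathbf 1_{y<1}\Big)\frac{dy}y .$$

Inserting this into (12) gives (13).
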